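# Tracking moving solutions of nonsmooth convex problems by a cutting plane method with complete updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane method is developed for convex problems whose objective function changes at every step. Only one subgradient of each function is observed. The functions are $L$-Lipschitz and are minimized on a convex subset of the unit ball of an $n$-dimensional normed space. No smoothness or growth condition is assumed. If the minimizers move by at most a known $\delta\le1/(2n)$ per step, the long-run average error is $O(Ln\delta)$, although all cuts are discarded every $\lceil1/\delta\rceil$ steps. The usual guarantee for subgradient methods is proportional to $\sqrt\delta$. If nothing is known about the motion, the total error in $N$ steps is $O(L(n+\ln N)(1+P))$, where $P$ is the length of the path of minimizers. For the maximum norm, the first bound is optimal in order, and so is the extension of the second to arbitrary comparison paths when $N\ge n$. For every pair of norms measuring the motion and the subgradients, the best long-run average error on the unit ball is shown to equal $\delta$ times the vector balancing constant of the pair, up to powers of $\ln(2n)$ and $\ln(1/\delta)$.

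## 1. Introduction

Convex problems that arise in control and estimation often have to be solved while their data are changing. There may be time for only one subgradient before the objective function is replaced. For a fixed nonsmooth problem, cutting methods reach high accuracy with far fewer subgradients than subgradient descent. It is natural to ask whether this advantage survives when the solution moves.

Zabotin and Kazaeva [1] proposed a cutting method with two relevant features. It uses a new auxiliary function at each step, and from time to time it discards all earlier cuts. However, the epigraphs of their functions all contain the same optimal point, and convergence is deduced from the fact that no cut removes it. When the solution moves, old cuts become wrong. The treatment of these cuts then determines the accuracy as well as the size of the auxiliary problems.

For general Lipschitz convex functions in a Euclidean ball, subgradient methods have total error $O(\sqrt{N(1+P)})$, where $P$ is the length of the path of minimizers [2, 3]. At speed $\delta$ this is $O(\sqrt\delta)$ per step. Better tracking bounds use smoothness, strong convexity or contraction (e.g., [4–6]), or concern dimension one [7]. Cutting methods with small total error are known when all the functions have a common minimizer [8, 9]. No novelty is claimed for that motionless case, where recent preprints, to our recollection, give sharper bounds and also treat non-dual norms. If each function is revealed entirely after the step, algorithms for chasing convex bodies [10, 11] give a bound linear in $P$. We know of no such bound for general nonsmooth functions in dimension $n\ge2$ with one subgradient per step.

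The method proposed here has such a bound. We also show that its coefficient is the best possible in every geometry, up to logarithmic factors. The coefficient turns out to be the vector balancing constant of discrepancy theory.

Several ingredients are borrowed. The iterative point is a variant of the functional Steiner point of a work function [10]. Stability under shifts of a random linear perturbation is used as in [12, 13]. The two perturbations, and the link between Gaussian noise and discrepancy, are familiar from differential privacy [14, 15]. Soft cuts of another kind appear in [9], and the comparison of the geometric constants is taken from [16]. The new step is Lemma 1: if the cut is a linear function with a kink at the iterative point, then the kink pays for the whole displacement caused by the cut.

## 2. Problem statement

Let $\|\cdot\|$ be a norm in $R_n$ with unit ball $B$ and dual norm $\|\cdot\|_*$, and let $G\subset B$ be a nonempty convex closed set. Let $C$ be a convex body symmetric about the origin, with gauge $|\cdot|_C$, and put $L=\max\{\|g\|_*:g\in C\}$. A convex function on $R_n$ is called *admissible* if all its subgradients lie in $C$.

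At step $i=1,\dots,N$ a method chooses $y_i\in G$. It then receives the value $F_i(y_i)$ and an arbitrary subgradient $g_i\in\partial F_i(y_i)$ of an admissible function $F_i$. Put
$$\Delta_i(x)=F_i(x)-\min\{F_i(z):z\in G\}.$$
We study two quantities, both defined for deterministic methods.

The number $S(N,\delta)$ is the infimum of the bounds on $\sum_{i=1}^N\Delta_i(y_i)$ that a method can guarantee when there are points $x_i\in G$ with $\Delta_i(x_i)=0$ and $\|x_{i+1}-x_i\|\le\delta$.

The second quantity involves no assumption on the motion. Consider the inequality
$$\sum_{i=1}^N\Delta_i(y_i)\le(1+\varepsilon)\sum_{i=1}^N\Delta_i(x_i)+A(1+P),\qquad P=\sum_{i=1}^{N-1}\|x_{i+1}-x_i\|.\tag{1}$$
The number $A(N)$ is the infimum of those $A$ for which a method guarantees (1) with $\varepsilon=1$, for all admissible functions and all $x_1,\dots,x_N\in G$.

The *vector balancing constant* is
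$$\beta=\sup_m\ \sup_{a_1,\dots,a_m\in C}\ \min_{\pm}\|\pm a_1\pm\dots\pm a_m\|_*.$$
Let $|\cdot|$ be the Euclidean norm, $\xi$ a standard Gaussian vector, and $T$ a matrix with $C\subset\{Tu:|u|\le1\}$. Put
$$\lambda=(\mathbb E\|T\xi\|_*^2)^{1/2},\qquad b=\max\{\|Tu\|_*:|u|\le1\}.$$
Then $L\le b\le\lambda$. The last inequality holds because $\lambda^2\ge\mathbb E\langle T\xi,x\rangle^2=|T^{\top}x|^2$ for $x\in B$.

We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The letters $c,c'$ denote positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants.

## 3. The cutting plane method

Choose $\varepsilon\in(0,1]$, $\delta\ge0$ and $\Lambda\in(0,\infty]$. With the convention $\infty\cdot0=0$, put
$$\varphi(t)=t+\varepsilon t_+,\qquad p(x)=\Lambda(\|x\|-\delta)_+.$$
Choose a number $\tau\ge0$ and an integrable random vector $\theta$ with a density and mean zero such that
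$$\Pr(\theta+3g\in H)\le e^{\varepsilon/3}\Pr(\theta\in H)+\tau\tag{2}$$
for all $g\in C$ and all measurable $H\subset R_n$. Let $W_1=0$ on $G$ and $i=1$.

1. For $w\in R_n$ denote by $z_i(w)$ a solution of the problem
$$\min\{W_i(x)-\langle w,x\rangle:x\in G\}.\tag{3}$$
Put $y_i=\mathbb Ez_i(\theta)$.

2. Obtain $g_i\in\partial F_i(y_i)$ and make the cut
$$U_i(x)=W_i(x)+\varphi(\langle g_i,x-y_i\rangle).$$

3. Either relax the stored cuts by putting
$$W_{i+1}(x)=\min\{U_i(z)+p(x-z):z\in G\},\qquad x\in G,\tag{4}$$
or perform a *complete update* by putting $W_{i+1}=0$.

4. Replace $i$ by $i+1$ and return to step 1.

A run of steps between complete updates is called a *stage*. Several comments on the method follow.

First, the method is well defined. By induction, $W_i$ and $U_i$ are bounded, convex and lower semicontinuous on $G$, so the minima are attained. For such a function $W$ put
$$W^*(w)=\max\{\langle w,x\rangle-W(x):x\in G\}.$$
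Every maximizer is a subgradient of the finite convex function $W^*$. Hence for almost all $w$ the maximizer is unique and equals $\nabla W^*(w)$. Thus $y_i$ exists and belongs to $G$.

Second, a cut now raises or lowers points instead of excluding them. The role of the immersive set of [1] is played by the epigraph of $W_i$, and the inclusion of the solution is replaced by the following estimate. If steps $s,\dots,t$ form a stage, then for any $x_s,\dots,x_t\in G$
$$U_t(x_t)\le\sum_{i=s}^t\big[(1+\varepsilon)\Delta_i(x_i)-\Delta_i(y_i)\big]+\sum_{i=s}^{t-1}p(x_{i+1}-x_i).\tag{5}$$
Indeed, $\langle g_i,x_i-y_i\rangle\le\Delta_i(x_i)-\Delta_i(y_i)\le\Delta_i(x_i)$. So $\varphi(\langle g_i,x_i-y_i\rangle)$ does not exceed the expression in square brackets. It remains to take $z=x_i$, $x=x_{i+1}$ in (4) and use induction.

Third, in a stage that began at step $s$, problem (3) amounts to minimizing
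$$\sum_{j=s}^{i-1}\big[\varphi(\langle g_j,z_j-y_j\rangle)+p(z_{j+1}-z_j)\big]-\langle w,z_i\rangle$$
over $z_s,\dots,z_i\in G$. For polyhedral $G$ and $B$ this is a linear programming problem, and it involves only the cuts of the current stage.

The expectation in step 1 need not be computed exactly. Lemma 1 and Theorem 1 allow any $y_i\in G$ and account for the error
$$\zeta_i=\|y_i-\mathbb Ez_i(\theta)\|.$$
By John's theorem some Euclidean norm lies between $\|\cdot\|$ and $\sqrt n\,\|\cdot\|$. Therefore averaging the solutions of (3) for $J$ independent samples of $\theta$ gives $\mathbb E\zeta_i\le\sqrt{n/J}$.

Finally, general constraints, which may also move, can be included by exterior penalties. Let $f_i$ be admissible, and let $f_i^*$ be its minimum on a nonempty convex closed set $D_i\subset G$. Let $d_i$ be the distance to $D_i$ in the norm $x\mapsto\max_{g\in C}\langle g,x\rangle$. The function $F_i=f_i+2d_i$ is admissible for $3C$. Since $f_i\ge f_i^*-d_i$, the minimum of $F_i$ on $G$ is $f_i^*$, and
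$$\Delta_i(y)\ge\max\{d_i(y),\,|f_i(y)-f_i^*|\}.$$
The estimates below therefore control both the objective error and the violation of the constraints.

## 4. Convergence of the method

Put
$$\Phi(W)=\mathbb EW^*(\theta),\qquad\mu=\mathbb E\|\theta\|_*,\qquad\nu=\mathbb E(\|\theta\|_*-\Lambda)_+.$$
We first show that a cut hardly increases $\Phi$.

**Lemma 1.** *At every step, $\Phi(U_i)\le\Phi(W_i)+6L\tau+2L\zeta_i$.*

*Proof.* Omit the index $i$ and put $\ell(x)=\langle g,x-y\rangle$.

1) Fix $w$. Let $x'$ attain the maximum in $U^*(w)$, and let $x''=z(w-3g)$. The optimality of these two points gives
$$\langle w,x'\rangle-W(x')-\varphi(\ell(x'))\ge\langle w,x''\rangle-W(x'')-\varphi(\ell(x'')),$$
$$\langle w,x''\rangle-W(x'')-3\ell(x'')\ge\langle w,x'\rangle-W(x')-3\ell(x').$$
Adding them, we obtain
$$3\ell(x')-\varphi(\ell(x'))\ge3\ell(x'')-\varphi(\ell(x'')).$$
The function $3t-\varphi(t)$ is strictly increasing, so $\ell(x')\ge\ell(x'')$. Since $\varphi$ is increasing,
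$$U^*(w)\le W^*(w)-\varphi(\ell(x'))\le W^*(w)-\varphi\big(\ell(z(w-3g))\big).\tag{6}$$

2) Put $h(w)=\langle g,z(w)-\mathbb Ez(\theta)\rangle$. Then $|h|\le2L$ and $\mathbb Eh(\theta)=0$. Hence $\mathbb Eh_+(\theta)$ and $\mathbb Eh_-(\theta)$ have a common value $\alpha$.

Apply (2) to the superlevel sets of $h_+(\cdot-3g)$, and apply it with $-g$ to the superlevel sets of $h_-$. Integration over the levels from $0$ to $2L$ gives
$$\mathbb Eh_+(\theta-3g)\ge e^{-\varepsilon/3}(\alpha-2L\tau),\qquad\mathbb Eh_-(\theta-3g)\le e^{\varepsilon/3}\alpha+2L\tau.$$
We have $\varphi(h)=(1+\varepsilon)h_+-h_-$, and $1+\varepsilon\ge e^{2\varepsilon/3}$ for $\varepsilon\in(0,1]$. Consequently,
$$\mathbb E\varphi(h(\theta-3g))\ge\big((1+\varepsilon)e^{-\varepsilon/3}-e^{\varepsilon/3}\big)\alpha-6L\tau\ge-6L\tau.$$
Finally, $|\ell(z(w))-h(w)|\le L\zeta$, and $\varphi$ is 2-Lipschitz. Taking $w=\theta$ in (6) and passing to expectations completes the proof. ∎

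Note that $\alpha$, the current spread in the direction of the cut, drops out of the estimate. For this reason the method does not need to know how well the solution is localized in any direction.

**Lemma 2.** *If $W_{i+1}$ is given by (4), then $\Phi(W_{i+1})\le\Phi(U_i)+\delta\mu+2\nu$.*

*Proof.* For $x,z\in G$ we have $\|x-z\|\le2$, whence
$$\langle w,x-z\rangle-p(x-z)\le\delta\|w\|_*+2(\|w\|_*-\Lambda)_+.$$
Add $\langle w,z\rangle-U_i(z)\le U_i^*(w)$ and maximize over $x,z$. The left side becomes $W_{i+1}^*(w)$. Now take $w=\theta$ and pass to expectations. ∎

**Theorem 1.** *Suppose that the first $N$ steps form $k$ stages. Then for all $x_1,\dots,x_N\in G$*
$$\sum_{i=1}^N\Delta_i(y_i)\le(1+\varepsilon)\sum_{i=1}^N\Delta_i(x_i)+\sum_{i=1}^{N-1}p(x_{i+1}-x_i)+k\mu+N(\delta\mu+6L\tau+2\nu)+2L\sum_{i=1}^N\zeta_i.\tag{7}$$

*Proof.* Consider a stage $s,\dots,t$. Since $W_s=0$ and $G\subset B$, we have $\Phi(W_s)\le\mu$. By Lemmas 1 and 2,
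$$\Phi(U_t)\le\mu+(t-s+1)(\delta\mu+6L\tau+2\nu)+2L\sum_{i=s}^t\zeta_i.$$
On the other hand, $\Phi(U_t)\ge\mathbb E\langle\theta,x_t\rangle-U_t(x_t)=-U_t(x_t)$. Combining these inequalities with (5) and summing over the stages gives (7). ∎

We now specify two choices of $\theta$.

**Lemma 3.** *Let $N\ge2$.*

*1) Let $\kappa=9/\varepsilon$, and let $\theta$ have density proportional to $\exp(-|w|_C/\kappa)$. Then (2) holds with $\tau=0$, and $\mu\le\kappa Ln$. If $\Lambda=2\kappa L(n+\ln N)$, then $\nu\le\kappa L/N$.*

*2) Let $0<\tau\le1/2$, $q=\sqrt{2\ln(1/\tau)}$, $\sigma=18q/\varepsilon$ and $\theta=\sigma T\xi$. Then (2) holds, and $\mu\le\sigma\lambda$. If $\Lambda=\sigma(\lambda+bq)$, then $\nu\le\sigma b\tau$.*

*Proof.* 1) A shift by $3g$ changes the density by a factor of at most $e^{3/\kappa}=e^{\varepsilon/3}$, which gives (2). The variable $\gamma=|\theta|_C/\kappa$ has density proportional to $t^{n-1}e^{-t}$ on $t>0$. So $\mathbb E\gamma=n$ and $\mathbb Ee^{\gamma/2}=2^n$. The bound on $\mu$ follows from $\|\theta\|_*\le\kappa L\gamma$. Since $t_+\le e^{t/2}$,
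$$\nu\le\kappa L\,\mathbb E(\gamma-2n-2\ln N)_+\le\kappa L\,2^ne^{-n}/N\le\kappa L/N.$$

2) Note that $q\ge1$. For $g\in C$ put $a=3T^{-1}g/\sigma$, so that $|a|\le\varepsilon/(6q)$. The ratio of the density of $\xi+a$ to that of $\xi$, taken at the point $\xi+a$, equals $\exp(\langle a,\xi\rangle+|a|^2/2)$. It is at most $e^{\varepsilon/3}$ unless $\langle a,\xi\rangle>q|a|$. That event has probability at most $e^{-q^2/2}=\tau$, which proves (2).

The bound on $\mu$ is the Cauchy–Schwarz inequality. The function $u\mapsto\|Tu\|_*$ is $b$-Lipschitz, so Gaussian concentration gives $\Pr(\|T\xi\|_*>\lambda+bt)\le e^{-t^2/2}$ for $t\ge0$. Hence
$$\nu\le\sigma b\int_q^\infty e^{-t^2/2}\,dt\le\sigma b\tau.\qquad\blacksquare$$

**Theorem 2.** *Let step 1 be performed exactly.*

*1) Let $0<\delta\le1/2$, and suppose that the functions $F_i$ have minimizers $x_i$ on $G$ with $\|x_{i+1}-x_i\|\le\delta$. With suitable parameters and a complete update every $\lceil1/\delta\rceil$ steps, the method satisfies, for all $N$,*
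$$\sum_{i=1}^N\Delta_i(y_i)\le\min\big\{18Ln,\ 60\lambda\sqrt{\ln(1/\delta)}\big\}\,(1+\delta N).$$

*2) Let $N\ge2$ and $\varepsilon\in(0,1]$. With suitable parameters, which do not depend on the functions or on $P$, and with a single stage, the method satisfies (1) for all $x_1,\dots,x_N\in G$, where*
$$A=\varepsilon^{-1}\min\big\{18L(n+\ln N),\ 108(\lambda\sqrt{\ln N}+b\ln N)\big\}.$$
*With $k$ stages the same holds with $k+P$ in place of $1+P$.*

*Proof.* 1) Take $\varepsilon=1$ and $\Lambda=\infty$. Then $\nu=0$, $p(x_{i+1}-x_i)=0$ and $k\le1+\delta N$. The right side of (7) is at most $2\mu(1+\delta N)+6L\tau N$. The first choice in Lemma 3 gives the coefficient $18Ln$. The second, with $\tau=\delta$, gives
$$36\lambda\sqrt{2\ln(1/\delta)}+6L\le60\lambda\sqrt{\ln(1/\delta)}.$$

2) Take $\delta=0$ and $\Lambda$ as in Lemma 3. The terms containing $p$ in (7) add up to $\Lambda P$. For the first choice the remaining terms are at most $\kappa L(kn+2)\le k\Lambda$, and $\Lambda=18L(n+\ln N)/\varepsilon$. For the second choice take $\tau=1/N$. The remaining terms are at most $k\sigma\lambda+6L+2\sigma b\le3k\Lambda$, and
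$$3\Lambda=54q(\lambda+bq)/\varepsilon\le108(\lambda\sqrt{\ln N}+b\ln N)/\varepsilon.\qquad\blacksquare$$

By (7), sampling with $J=\lceil n/\delta^2\rceil$ in part 1, or $J=nN^2$ in part 2, preserves these orders in expectation.

In part 2 the updates can also be governed by a test, in the spirit of [1]. Update as soon as no path in $G$ of length at most $1$ satisfies the cuts $\langle g_j,z_j-y_j\rangle\le0$ of the current stage. Every path of minimizers satisfies these cuts, so $k\le1+P$ for such a path. Thus the updates at most double its bound.

## 5. Optimality of the method

In this section $G=B$. For linearly independent $a_1,\dots,a_m\in C$ put
$$\Gamma x=(\langle a_1,x\rangle,\dots,\langle a_m,x\rangle),\qquad v=\operatorname{vol}_m(\Gamma B)^{1/m}.$$
Let $V$ be the supremum of $mv$ over all $1\le m\le n$ and all such systems.

**Lemma 4.** *For every such system there is a random sequence of admissible functions $F_1,\dots,F_m$ that always have a common minimizer in $B$ and for which every method has*
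$$\mathbb E\sum_{i=1}^m\Delta_i(y_i)\ge\frac{mv}{16e}.$$
*This holds even for randomized methods that learn the whole function $F_i$ after choosing $y_i$.*

*Proof.* 1) Let $Z$ be uniformly distributed in a convex body $Q\subset R_m$. By the Brunn–Minkowski theorem each coordinate $Z_l$ has a log-concave density $\rho_l$. The differential entropy of a log-concave density $\rho$ on the line is at most $1-\ln\sup\rho$ [17]. Subadditivity of entropy gives
$$\ln\operatorname{vol}_mQ\le\sum_{l=1}^m(1-\ln\sup\rho_l).$$
Therefore, for some $l$,
$$\sup\rho_l\le e\,(\operatorname{vol}_mQ)^{-1/m}.\tag{8}$$

2) Put $r=v/(16e)$ and $Q_1=\Gamma B$. Suppose that, for some $i\le m$, a convex body $Q_i$ with $\operatorname{vol}_mQ_i\ge4^{1-i}v^m$ has been constructed. By (8) one of its coordinates $Z_l$ has density at most $4e/v=1/(4r)$. Let $t$ be the median of $Z_l$. Draw a uniform sign $\chi$, independent of everything earlier, and put
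$$F_i(x)=\big(r+\chi(\langle a_l,x\rangle-t)\big)_+,\qquad Q_{i+1}=\{z\in Q_i:\chi(z_l-t)\le-r\}.$$
The function $F_i$ is admissible. The body $Q_{i+1}$ retains at least the fraction $1/2-1/4$ of the volume of $Q_i$, so the construction continues.

Any $x\in B$ with $\Gamma x\in Q_{m+1}$ is a zero of all the functions. Hence it is a common minimizer, and $\Delta_i=F_i$. The point $y_i$ is independent of $\chi$, so convexity of $t\mapsto t_+$ gives $\mathbb EF_i(y_i)\ge r$. Summation over $i$ proves the lemma. ∎

The next lemma shows that the logarithm in $A(N)$ cannot be removed in any geometry.

**Lemma 5.** *For every $N\ge2$, $A(N)\ge cL\ln N$.*

*Proof.* By scaling assume that $L=1$. Choose $g\in C$ and $u\in B$ with $\langle g,u\rangle=1$. Suppose that a method guarantees (1) with $\varepsilon=1$. Put $l=\lceil4A\rceil+1$ and $\omega=4^{-l}/2$.

We generate the answers in $\lfloor N/l\rfloor$ episodes of at most $l$ steps each. Every reported value is zero. At the $j$-th step of an episode let $t_j=\langle g,y_i\rangle$, where $y_i$ is the current point.

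- If $|t_j|<4^j\omega$, report $g_i=-g$.
- Otherwise report $g_i=(\operatorname{sign}t_j)g$ and end the episode. Such an episode is called *interrupted*.

After the last episode report $g_i=0$.

Put $x_i=u$ during uninterrupted episodes and $x_i=0$ at all other steps. Define
$$r_i=\langle g_i,y_i-x_i\rangle,\qquad F_i(x)=\max\{\langle g_i,x-y_i\rangle,\,-(r_i)_+\}.$$
These functions are admissible and agree with the answers. The minimum of $F_i$ is $-(r_i)_+$ and is attained at $x_i$ or at $y_i$. Hence $\Delta_i(y_i)=(r_i)_+$ and $\Delta_i(x_i)=(r_i)_-$.

Consider the sum of $\Delta_i(y_i)-2\Delta_i(x_i)$ over one episode. If the episode is interrupted at its $j$-th step, the sum is at least
$$4^j\omega-2\omega\sum_{s=1}^{j-1}4^s\ge\omega.$$
In an uninterrupted episode each $r_i=1-t_j$ exceeds $1/2$, so the sum is at least $l/2\ge2A+\omega$.

If there are $d$ uninterrupted episodes, then $P\le2d$, and (1) yields
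$$\lfloor N/l\rfloor\omega+2Ad\le A(1+2d).$$
Thus $N\le l(1+2A\cdot4^l)$, and so $\ln N\le c'(1+A)$. Lemma 4 with $m=1$ and $a_1=g$, followed by zero functions, gives $A\ge1/(8e)$. Together these inequalities prove the lemma. ∎

To compare the upper and lower estimates we need two published results. Put
$$\beta_0=\sup\ \operatorname{vol}_m\Big\{t\in R_m:\Big\|\sum_{j=1}^m t_ja_j\Big\|_*\le1\Big\}^{-1/m},$$
where the supremum is taken over the same systems as in the definition of $V$. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [16] proved that for every norm and every symmetric convex body $C$
$$\beta\le c'\beta_0\ln(2n),\qquad\inf_T\lambda\le c'\beta\ln^{5/2}(2n).\tag{9}$$
The Bourgain–Milman inequality [18] states that $(\operatorname{vol}_mQ\cdot\operatorname{vol}_mQ^\circ)^{1/m}\ge c/m$ for every origin-symmetric convex body $Q\subset R_m$ and its polar $Q^\circ$.

We can now state the main result.

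**Theorem 3.** *Let $G=B$, $N\ge\max\{n,2\}$ and $0<\delta\le1/(2n)$.*

*1) For every norm and every body $C$,*
$$\frac{c\beta}{\ln(2n)}\le\frac{S(N,\delta)}{1+\delta N}\le c'\beta\ln^{5/2}(2n)\sqrt{\ln(1/\delta)},$$
$$c\Big(\frac{\beta}{\ln(2n)}+L\ln N\Big)\le A(N)\le c'\beta\ln^{5/2}(2n)\ln N.$$

*2) If $\|\cdot\|$ is the maximum norm and $C$ is the unit ball of its dual norm, then*
$$S(N,\delta)\asymp n(1+\delta N),\qquad A(N)\asymp n+\ln N.$$

*3) If $B=C$ is the Euclidean unit ball, then*
$$c\sqrt n\le\frac{S(N,\delta)}{1+\delta N}\le c'\min\big\{n,\sqrt{n\ln(1/\delta)}\big\},$$
$$c(\sqrt n+\ln N)\le A(N)\le c'(\sqrt{n\ln N}+\ln N).$$

*All the upper bounds are attained by the method of Section 3.*

*Proof.* Take independent copies of the sequence from Lemma 4 and separate them by $\lceil2/\delta\rceil$ zero functions. During each pause the minimizer can travel at speed at most $\delta$ to the common minimizer of the next copy.

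A copy together with a pause takes at most $3/\delta$ steps. Since $N\ge m$, the first $N$ steps contain at least $\max\{1,\delta N/6\}$ complete copies. Applying Lemma 4 to each of them gives
$$S(N,\delta)\ge cV(1+\delta N).\tag{10}$$
One copy followed by zero functions, with a constant comparison path, gives $A(N)\ge cV$. Together with Lemma 5 this yields
$$A(N)\ge c(V+L\ln N).\tag{11}$$

1) The set in the definition of $\beta_0$ is the polar of $\Gamma B$. The Bourgain–Milman inequality therefore gives $V\ge c\beta_0$, and by (9) we have $V\ge c\beta/\ln(2n)$. The lower bounds now follow from (10) and (11). The upper bounds follow from Theorem 2, the inequality $b\le\lambda$ and the second estimate in (9).

2) Here $L=1$, and the $n$ coordinate vectors give $V\ge2n$. It remains to compare (10) and (11) with Theorem 2.

3) Here $L=1$, and the identity matrix $T$ gives $\lambda=\sqrt n$ and $b=1$. The ball contains a cube with side $2/\sqrt n$, so $V\ge2\sqrt n$. Again (10), (11) and Theorem 2 give the assertion. The theorem is proved. ∎

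By Lemma 4, the bound (10) also holds for the expected error of randomized methods that see each past function entirely. Under the assumptions of Theorem 3, one subgradient per step is therefore as good in the worst case as complete information about the past. This is true up to a constant for the maximum norm, and up to logarithmic factors in general.

The dependence on the dimension can be very weak. Let the motion be measured in the $\ell_1$ norm and let the subgradients lie in the Euclidean unit ball. Then $\lambda\le c'\sqrt{\ln(2n)}$ for the identity matrix $T$. Theorem 2 gives the long-run average error $O(\delta\sqrt{\ln(2n)\ln(1/\delta)})$.

The period of complete updating cannot be shortened substantially. Suppose that a method forgets all its observations every $t\ge n$ steps. Repeat the same random sequence from Lemma 4 at the start of each stage, and fill the rest of the stage with zero functions. The minimizer does not move, yet for a suitable system the expected error is at least $cV$ per stage. For the maximum norm, an average error $O(n\delta)$ thus requires $t$ of order at least $1/\delta$.

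The logarithmic gaps in parts 1 and 3 of Theorem 3 are not closed here. It also remains open whether the same accuracy can be reached with a number of stored cuts polynomial in $n$ and $\ln(1/\delta)$, if some aggregated cuts survive the updates.
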